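\documentclass[12pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,setspace,natbib,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbf{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[proposition]
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Example}

\title{When Hiring Sabotage Is Optimal:\\ Tournaments with Managerial Discretion and Precise Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
In the model of Xiao and Zaman (2026), a manager hires the coworker against whom she then competes for a share of output. If evaluation is noisy enough, the optimal head start leads her to hire the strongest candidate. We determine how far this proviso can be relaxed. We keep their winner-take-all contracts, assume quadratic costs and a candidate pool that reaches down to zero ability, and allow mixed strategies. For uniform noise, we find the optimal head start at every noise level. If the manager is more than half as able as the strongest candidate, it leads her to hire him if and only if noise reaches an exact threshold. If she is as able as he is and the prize share is also optimized, the optimal hire jumps from the strongest candidate to the weakest when the width of the noise falls below about $0.757$ times her ability. The principal then handicaps her and uses the tournament as a quota. As normal or logistic noise vanishes, the ability of the optimal hire tends to zero for every manager, and contracts that eliminate sabotage earn at most half of the optimal profit in the limit.
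\end{abstract}

\clearpage

\begin{quote}
\emph{``[H]e who is the cause of another becoming powerful is ruined.''}

\hfill ---Niccol\`o Machiavelli, \emph{The Prince}
\end{quote}

\section{Introduction}

A manager who will be ranked against her own recruit has a reason to recruit badly. \citet{XZ} propose a remedy for this \emph{hiring sabotage}. In their model, the winner of a two-player tournament receives a share of total output, and the principal can bias the comparison by a head start. The optimal head start induces the manager to hire the strongest candidate. They obtain this conclusion under the customary assumption that evaluation is noisy enough for the tournament to have a unique pure-strategy equilibrium.

Many firms measure individual output accurately, so it matters whether the assumption is only a convenience. We show that the conclusion depends on it, and we locate the point at which the conclusion fails. Throughout, costs are quadratic, contracts are winner-take-all, arbitrarily weak candidates are available, and the agents may use mixed strategies.

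Precise evaluation changes the problem in two ways. First, it makes a working rival unattractive to the manager. He works only if he wins often enough to recover his cost, and the prize that he then takes from her can be worth more than the output he adds. Second, it makes a weak rival useful to the principal. His output is predictable, so a manager who must beat him by a wide margin in effect faces a quota. A quota can elicit her efficient effort without leaving her any rent. The principal may therefore prefer one agent working under a quota to anything she can obtain with the strongest candidate.

Proposition~\ref{prop:head} solves for the optimal head start under uniform noise, for every width $M$ of the noise, every prize share $\alpha$, and every ability $\theta_m$ of the manager. The strongest candidate, of ability $\bar\theta$, is hired whenever $M/(\alpha\theta_m)$ is at least an explicit threshold, and he is not hired just below it. If $\theta_m>\bar\theta/2$, he is not hired anywhere below it. The main step is to show that, although the tournament may have complicated mixed equilibria, the manager never hires a working rival against whom she would have to randomize.

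Proposition~\ref{prop:pay} also optimizes the prize share when $\theta_m=\bar\theta$. The optimal hire is the strongest candidate if $M/\bar\theta$ exceeds a constant near $0.757$, and the weakest if it is smaller. The contract that Xiao and Zaman derive for $M>(1+\sqrt2)\bar\theta\approx2.414\,\bar\theta$ remains optimal down to $M=(1+3/\sqrt5)\bar\theta\approx2.342\,\bar\theta$, and no further.

Proposition~\ref{prop:gen} shows that the reversal is not special to uniform noise. As noise vanishes, it occurs for every continuous distribution if $\theta_m>\bar\theta/2$, and for every manager if the noise is normal or logistic. In the latter case, eliminating sabotage costs at least half of the profit in the limit.

The reluctance of incumbents to hire strong rivals is studied by \citet{Carmichael} and \citet{FriebelRaith}, among others. The model and the interior equilibrium formulas that we use are those of \citet{XZ}. They note that sabotage can survive if head starts are capped or costly, and they derive it in a two-period extension where the principal cares about the winner's ability. Here it is optimal in their one-period model, with no binding cap.

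That pure equilibria disappear when noise is small has been known since \citet{LazearRosen} and \citet{NalebuffStiglitz}. \citet{CheGale} characterize mixed equilibria for piecewise linear winning probabilities with a fixed prize and linear costs, and \citet{Ewerhart} studies contests with small noise. \citet{BettoThomas} treat noiseless contests whose prize depends on both efforts. \citet{MTV} show that too much precision makes contestants drop out, and \citet{LLN} find that optimal contests have intermediate competitiveness. In these papers no contestant chooses her opponent. We borrow from the all-pay literature the device of computing a player's payoff at her lowest effort. We also use the interchangeability of equilibria in strategically zero-sum games \citep{MoulinVial}; see \citet{SW} for a related uniqueness argument in contests. The power of quota contracts under limited liability is familiar from single-agent models \citep{Kim}.

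\section{The Model}

\subsection{Setup}

A principal commits to a payout ratio $\alpha\in(0,1)$ and a head start $h$. A manager of ability $\theta_m\in(0,\bar\theta]$ then hires an agent of ability $\theta_n\in[0,\bar\theta]$. There is \emph{sabotage} if $\theta_n<\bar\theta$. Knowing both abilities, the agents simultaneously choose efforts $e_i\ge0$ at cost $e_i^2/(2\theta_i)$. A hire of ability zero exerts no effort. The manager wins with probability $G(e_m-e_n+h)$, where $G$ is a continuous distribution function, and the winner receives $\alpha(e_m+e_n)$ in expectation. Profit is $\Pi=(1-\alpha)\E[e_m+e_n]$. The head start lies in a compact interval, large enough to contain the values used below.

This is the model of \citet{XZ} with quadratic costs and two changes. We admit mixed strategies with finite expected cost. We also set the lowest ability to zero, whereas they take it to be positive and sufficiently small. Remark~\ref{rem:low} shows that the second change does not drive the results.

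An \emph{outcome} of a contract is a hire, together with an equilibrium of the ensuing tournament, that lies on the path of a subgame-perfect equilibrium following the contract. The principal maximizes profit over contracts and their outcomes.

It is convenient to measure efforts in units of $\alpha\theta_m$ and payoffs in units of $\alpha^2\theta_m$. Write
\[
a=\frac{e_m}{\alpha\theta_m},\qquad b=\frac{e_n}{\alpha\theta_m},\qquad \theta=\frac{\theta_n}{\theta_m},\qquad \rho=\frac{\bar\theta}{\theta_m}\ge1,\qquad p(d)=G(\alpha\theta_m d+h).
\]
The manager's expected pay is $S(a,b)=(a+b)p(a-b)$ and the hire's is $T(a,b)=a+b-S(a,b)$. Their costs are $a^2/2$ and $b^2/(2\theta)$. With total effort $Y=\E[a+b]$, profit is
\[
\Pi=\alpha(1-\alpha)\theta_m Y.
\]
Let $U$ denote the manager's equilibrium payoff. Since she can hire ability zero, every outcome satisfies
\[
U\ge D\equiv\max_{a\ge0}\{S(a,0)-a^2/2\}\ge0 .
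\]

\subsection{Tournament Stage}

Until Section~\ref{sec:gen}, $G$ is uniform on $[-M/2,M/2]$. Define
\[
N=\frac{M}{\alpha\theta_m},\qquad L=\frac{M/2-h}{\alpha\theta_m},\qquad H=N-L .
\]
Here $N$ measures noise relative to incentives, and choosing $h$ amounts to choosing $L$. The manager wins surely if $a-b\ge L$ and loses surely if $a-b\le-H$. In between, $S$ and $T$ equal
\[
\hat S(a,b)=\frac{a^2+Ha+b(H-b)}{N},\qquad \hat T(a,b)=\frac{b^2+Lb-a(a-L)}{N}.
\]

Consider a profile in which the manager chooses a single effort $a>0$, while the hire chooses $b>0$ with probability $w\in(0,1]$ and zero otherwise. We call it \emph{contested} if $L>0$, $2w<N$, $-H<a-b<L$, and
\begin{equation}\label{eq:cont}
\frac b\theta=\frac{2b+L}{N},\qquad a-1=\frac{w(2a-L)}{N},\qquad Lb\ge2a(a-L)\ \text{ with equality if }w<1 .
\end{equation}
The two equations are first-order conditions. The hire's payoff is $[Lb/2-a(a-L)]/N$, so he earns a \emph{rent} exactly when the inequality is strict.

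\begin{lemma}\label{lem:structure}
Consider any equilibrium of the tournament with $\theta>0$ and $U\ge D$.
\begin{enumerate}[label=(\roman*)]
\item If $D=0$, the efforts are $(a,b)=(0,\theta)$.
\item If $D>0$, then either the equilibrium is contested, or $(a,b)=(1,0)$, $L<1$, and $U=D$.
\end{enumerate}
\end{lemma}

Proofs are in Appendix~\ref{app}. The manager can be willing to randomize only if the hire sometimes works so hard that her lowest effort surely loses. The proof shows that this must then happen often enough to leave her worse off than with a rival who does nothing.

\subsection{Hiring Stage}

In a contested profile, let $\mu=b/\theta$. This is the hire's marginal incentive, relative to a piece rate of $\alpha$. If he earns no rent, put $z=(a+b)/a>1$. Then \eqref{eq:cont} is equivalent to
\begin{equation}\label{eq:param}
L=\frac{2a}{z+1},\qquad \theta=\theta_N(z)\equiv\frac N2\Big(1-\frac1{z^2}\Big),\qquad \mu=\frac{2az^2}{N(z+1)},\qquad w=\frac{(a-1)z}{\mu},
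\end{equation}
and total effort is
\begin{equation}\label{eq:Y}
Y=a\,[1+w(z-1)]=a+\frac{N(a-1)(z^2-1)}{2z}.
\end{equation}

\begin{lemma}\label{lem:hiring}
Consider a contested outcome with $D>0$.
\begin{enumerate}[label=(\roman*)]
\item If the hire earns a rent, then $\mu\le1$, with equality if $\theta<\rho$.
\item If he earns no rent, then
\begin{equation}\label{eq:Psi}
\Psi(a,z)\equiv az(z-1)\Big(\frac2\mu-1\Big)+(a-1)\Big(\frac{2(z^2+1)}{\mu}-3z^2-1\Big)\ge0 .
\end{equation}
\end{enumerate}
\end{lemma}

Part (i) is the hiring condition of \citet{XZ}. Part (ii) reflects a force that is absent under pure strategies. When the hire earns no rent, a slightly weaker candidate would sometimes drop out. This shrinks the prize and can deter the manager from choosing him even when $\mu>1$.

For $N>2$, the no-rent profiles with $w=1$ are those in which the hire is on the verge of dropping out. They satisfy
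\[
\mu=\mu_N(z)\equiv\frac{2z^2}{N(z+1)-2z},\qquad a=1+\frac{\mu_N(z)}{z},\qquad Y=Y_N(z)\equiv z+\mu_N(z).
\]
All three are strictly increasing in $z$, and $\mu_N(N/2)=1$.

\begin{lemma}\label{lem:zeta}
For each $N>2$, there is a unique $z=\zeta(N)>1$ at which $\nu=\mu_N(z)-1$ solves
\begin{equation}\label{eq:zeta}
(4z^2-z+1)\nu^2+z^2(z+3)\nu=(z-1)^2(z+1).
\end{equation}
When $w=1$, $\Psi$ has the sign of $\zeta(N)-z$. The function $\zeta$ is continuous and strictly increasing, with $\zeta(N)>N/2$ and $\zeta(2+)=1$. Hence $\hat\theta(N)\equiv\theta_N(\zeta(N))$ increases continuously from $0$ to $\infty$.
\end{lemma}

\section{Optimal Head Start}

Define two thresholds by
\[
\hat\theta(N^*)=\rho,\qquad N^\circ=\rho+\sqrt{\rho^2+4}.
\]
Since $\theta_N(N/2)=(N^2-4)/(2N)$ equals $\rho$ at $N^\circ$, we have $2\rho<N^*<N^\circ$. Let
\[
Y^*(N)=
\begin{cases}
2 & \text{if } N\le2,\\
Y_N(\zeta(N)) & \text{if } 2<N<N^*,\\
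Y_N\big((1-2\rho/N)^{-1/2}\big) & \text{if } N^*\le N<N^\circ,\\
\rho N/(N-2) & \text{if } N\ge N^\circ .
\end{cases}
\]

\begin{proposition}\label{prop:head}
Suppose that noise is uniform, and fix $\alpha\in(0,1)$. The largest total effort over all head starts and outcomes is $\max\{\rho,Y^*(N)\}$.
\begin{enumerate}[label=(\roman*)]
\item If $N\ge N^*$, every optimal outcome has $\theta_n=\bar\theta$. The head start $2\alpha\bar\theta-M/2$ of Xiao and Zaman is optimal if $N\ge N^\circ$. If $N^*\le N<N^\circ$, the optimal head start is strictly smaller.
\item If $N<N^*$ and $Y^*(N)>\rho$, every optimal outcome involves sabotage. The hire has ability $\theta_n=\theta_m\hat\theta(N)<\bar\theta$ if $N>2$, and $\theta_n=0$ if $N\le2$.
\item The inequality $Y^*(N)>\rho$ holds on an interval immediately below $N^*$. If $\theta_m>\bar\theta/2$, it holds for every $N$.
\end{enumerate}
\end{proposition}

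The threshold $N^*$ is therefore sharp for every manager. When $\theta_m>\bar\theta/2$, the optimal head start eliminates sabotage if and only if $M\ge N^*\alpha\theta_m$.

As noise falls, the principal passes through four regimes. In the first, the hire earns a rent and the analysis of Xiao and Zaman applies. In the second, the rent is gone, and the prospect that weaker candidates would drop out keeps the manager's choice at $\bar\theta$. In the third, the principal prefers a weaker hire who always works to the strongest, who would not. In the fourth, she sets $L=2$ and the tournament becomes a quota. She can also always obtain $Y=\rho$, by a handicap so large that the manager gives up and no longer cares whom she hires.

\begin{example*}[Equal Abilities]
Let $\theta_m=\bar\theta$. Setting $w=\theta=1$ in \eqref{eq:param} gives $\mu=z(z-1)$ and $Y=z^2$, and \eqref{eq:zeta} reduces to
\[
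4z^4-4z^3-3z^2-z-2=0 .
\]
Its only positive root is $z^*\approx1.6548$, so $N^*=2z^{*2}/(z^{*2}-1)\approx3.1504$. For instance, if $M=2.52\,\bar\theta$ and $\alpha=0.9$, then $N=2.8$, and the optimal head start induces a hire of ability about $0.72\,\bar\theta$.
\end{example*}

\section{Optimal Payout Ratio}

The principal can always restore $N\ge N^*$ by lowering the payout ratio, at the price of weaker incentives. We determine when this is worthwhile in the case $\theta_m=\bar\theta$. Define
\[
M_0=\frac{N^*}{2}\Big(1-\sqrt{1-2/z^{*2}}\Big)\approx0.7572,\qquad M_1=\frac{N^{*2}}{2(N^*-1)}\approx2.3077 .
\]

\begin{proposition}\label{prop:pay}
Suppose that noise is uniform and $\theta_m=\bar\theta$, and let the principal choose both $\alpha$ and $h$.
\begin{enumerate}[label=(\roman*)]
\item If $M<M_0\bar\theta$, every optimum has $\alpha=1/2$ and $\theta_n=0$. The handicap $h=M/2-\bar\theta$ is optimal, and profit is $\bar\theta/2$.
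\item If $M_0\bar\theta<M<M_1\bar\theta$, every optimum has $\alpha=M/(N^*\bar\theta)$ and $\theta_n=\bar\theta$. Profit is $z^{*2}\alpha(1-\alpha)\bar\theta$.
\item If $M\ge M_1\bar\theta$, every optimum has $\alpha=\alpha^*\equiv\big(1+\sqrt{1-2\bar\theta/M}\big)^{-1}$ and $\theta_n=\bar\theta$. Profit is $\alpha^*(1-\alpha^*)\bar\theta M/(M-2\alpha^*\bar\theta)$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:XZ}
Suppose that noise is uniform, $\theta_m=\bar\theta$, and $M>2\bar\theta$. The contract $(\alpha^*,\,2\alpha^*\bar\theta-M/2)$ in Proposition~2 of \citet{XZ} is optimal if and only if $M\ge(1+3/\sqrt5)\bar\theta$.
\end{corollary}

Between the two thresholds, the principal responds to greater precision by cutting the prize, just enough to keep the strongest candidate hired and working. At $M_0\bar\theta$ she abandons this policy. The payout ratio jumps from about $0.24$ to $0.5$, and the manager switches from the best candidate to the worst.

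\begin{remark}\label{rem:low}
Under the quota $L=2$ the manager is indifferent among hires, but little depends on this tie. If $N\le2$ and $1<L<2$, \emph{every} outcome has $Y\ge L$. Nor is a candidate of ability exactly zero needed. If the pool is $[\underline\theta,\bar\theta]$ and $\underline\theta\downarrow0$, then in the cases of Propositions~\ref{prop:head}(ii) and~\ref{prop:pay}(i), the optimal profit and the optimal hire converge to those stated. In particular, sabotage is optimal for all sufficiently small $\underline\theta>0$.
\end{remark}

\section{General Noise Distributions}\label{sec:gen}

Now let $G(x)=F(x/\sigma)$, where $F$ is any continuous distribution function. Normal and logistic distribution functions are log-concave and strictly positive, so the stronger statements below apply to them.

\begin{proposition}\label{prop:gen}
Let $\sigma\to0$.
\begin{enumerate}[label=(\roman*)]
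\item For $\epsilon\in(0,1/2)$, profit under $\alpha=1/2$ and $h=-(1-\epsilon)\theta_m$ tends to $(1-\epsilon)\theta_m/2$, whichever outcome is played.
\item Along any sequence of contracts and outcomes in which $\theta_n$ is bounded away from zero, $\limsup\Pi\le\bar\theta/4$. If $F$ is log-concave and strictly positive, then $\limsup\Pi\le\theta_m/4$.
\item If $\theta_m>\bar\theta/2$, or if $F$ is log-concave and strictly positive, then the optimal profit tends to $\theta_m/2$ and the ability of the optimal hire tends to zero.
\end{enumerate}
\end{proposition}

The amount $\theta_m/4$ is what the principal would earn by leaving the position vacant and paying the manager the best piece rate. With precise normal noise, the strongest candidate adds nothing to this amount in the limit, however able he is and whatever the head start.

The proposition also limits a second finding of \citet[Appendix B]{XZ}, namely that with enough uniform noise the loser should receive nothing. Suppose that each agent receives a quarter of output regardless of rank. Efforts are then $\theta_i/4$, the manager hires $\bar\theta$, and profit is $(\theta_m+\bar\theta)/8$. Comparing this with part (iii) gives the following.

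\begin{corollary}
If $F$ is log-concave and strictly positive and $\theta_m<\bar\theta/3$, then equal sharing beats every winner-take-all contract for small $\sigma$. The ratio of its profit to the best winner-take-all profit tends to $(\theta_m+\bar\theta)/(4\theta_m)$, which can be arbitrarily large.
\end{corollary}

\section{Conclusion}

A head start cures hiring sabotage with the help of noise. With uniform noise and quadratic costs, we have found exactly how much noise is needed. With less, a principal who has a capable manager prefers that she hire a weaker rival, and with much less, the principal uses that rival as a fixed standard for her to beat.

Some questions remain open. We have optimized the payout ratio in closed form only for $\theta_m=\bar\theta$, and our results for other distributions are asymptotic. We have also not found the optimal contract under precise evaluation when the loser can be paid, so we do not claim that sabotage remains optimal in that larger class.

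\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app}

\subsection{Preliminaries}

\begin{alemma}\label{lem:prelim}
Let $G$ be continuous, and put $K=4(1+\rho)$.
\begin{enumerate}[label=(\roman*)]
\item Every tournament has an equilibrium. In every equilibrium, $Y\le2(1+\theta)$, all best replies are at most $K$, and the hire's satisfy $b^2\le4K\theta$.
\item Equilibria are interchangeable: each equilibrium strategy of one agent is a best reply to each equilibrium strategy of the other.
\item Every contract has an outcome. If contracts, lower ends of the candidate pool, and outcomes converge, with $\lim\alpha\in(0,1)$, then the limit is an outcome of the limiting game.
\end{enumerate}
\end{alemma}

\begin{proof}
(i) Each agent can secure a nonnegative payoff. Adding the two payoffs and applying the Jensen and Cauchy--Schwarz inequalities gives $Y\ge Y^2/(2+2\theta)$. Against an opponent whose mean effort is at most $K$, an effort $e>K$ earns at most $2e-e^2/(2\rho)<0$. This bounds best replies, and then $b^2/(2\theta)\le2K$. It also shows that an equilibrium of the game restricted to $[0,K]$ is an equilibrium. One exists because payoffs are continuous and action sets are compact \citep{Glicksberg}.

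(ii) Let $\Phi=S-a^2/2-b+b^2/(2\theta)$. The manager's payoff is $\Phi$ plus a function of $b$, and the hire's is $-\Phi$ plus a function of $a$. The equilibria are thus the saddle points of $\E\Phi$. The case $\theta=0$ is trivial.

(iii) By continuity and (i), every sequence of equilibria of converging tournaments has a subsequence that converges weakly to an equilibrium, including when $\theta\to0$. So some pair of a hire and an equilibrium is best for the manager, and this pair is an outcome. For the second claim, apply the same fact on the path, and also to the continuation equilibria following the available hire closest to any given ability. The manager's incentive constraints pass to the limit.
\end{proof}

Since profit vanishes as $\alpha$ tends to $0$ or $1$, part (iii) also implies that optima exist.

Given an equilibrium, write $u(a)$ and $v(b)$ for the agents' expected payoffs from pure efforts. Both are continuous, so every point of an agent's support is a maximizer. Under uniform noise, the slope of $S$ in $a$ is $0$, $(2a+H)/N$, or $1$, according as the manager loses surely, the result is uncertain, or she wins surely. The slope of $T$ in $b$ is likewise $0$, $(2b+L)/N$, or $1$. These slopes are nonnegative and locally bounded, so one-sided derivatives can be taken under the expectation.

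\subsection{Proof of Lemma~\ref{lem:structure}}

\textbf{Step 1: An idle hire.} Suppose that the hire chooses zero surely, so that $U=D$. If $L\le0$, the manager always wins and chooses $a=1$. If $L>0$, the right slope of $T(a,\cdot)$ at zero is positive whenever $a\le L$. Thus $v'_+(0)\le0$ requires $a>L$ almost surely, and again $a=1$. In both cases $L<1$ and $D=1/2$.

\textbf{Step 2: The case $D=0$.} Here $p(d)\le d_+/2$, so $S(a,b)\le(a^2-b^2)_+/2$. This is less than $a^2/2$ when $a,b>0$. By Step 1, the hire is not idle, so the manager's only best reply is zero. He then wins surely and chooses $\theta$. This proves (i).

From now on, $D>0$. If $H\le0$ and $L\ge2$, then $p(a)\le a/L\le a/2$ for $a\ge0$ and $D=0$. Hence
\begin{equation}\label{eq:Dpos}
H>0\quad\text{or}\quad L<2 .
\end{equation}

\textbf{Step 3: The manager's lowest effort.} Let $a_0$ and $a_1$ be the smallest and largest points of her support. Divide the hire's support into
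\[
Z=\{b\le a_0-L\},\qquad W=\{a_0-L<b<a_0+H\},\qquad R=\{b\ge a_0+H\},
\]
with probabilities $q$, $w$, and $r$. Efforts in $Z$ always lose, so $Z\subseteq\{0\}$. If $w=0$, then $U=qa_0-a_0^2/2\ge D>0$. Hence $q>0$, $a_0>0$, and $a_0\ge L$. It follows that $D\ge a_0-a_0^2/2$, so $q=1$ and Step 1 applies.

Assume therefore that $w>0$. We have $0\notin W$, since otherwise zero effort would win with positive probability and $v'_+(0)>0$. We also have $a_0>0$, since otherwise $H>0$ and $u'_+(0)\ge wH/N>0$.

If $a_0<L$, then $q=0$, and we claim that $H>0$. Otherwise $S(a_0,b)<S(a_0,0)$ on $W$ by the formula for $\hat S$, and $S(a_0,b)=0$ on $R$, which gives $U<D$.

If $a_0\ge L$, take $b\in W$ and let $\omega=\Pr(a\le b+L)>0$. From $v'_+(b)\le0$ we get $b/\theta\ge\omega(2b+L)/N$. Since $\hat T(a,b)$ is decreasing in $a\ge a_0$, the inequality $v(b)\ge0$ gives $\omega\hat T(a_0,b)\ge b^2/(2\theta)$. Together,
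\begin{equation}\label{eq:part}
\hat T(a_0,b)\ge\frac{b(2b+L)}{2N},\qquad\text{that is,}\qquad Lb\ge2a_0(a_0-L).
\end{equation}
In either case, $L>0$.

Finally, we note that
\begin{equation}\label{eq:top}
\text{if $b\in W$ and $b\ge a_1-L$, then $b$ is the largest point of the hire's support.}
\end{equation}
Indeed, the quadratic $Q(b')=\E\hat T(a,b')-b'^2/(2\theta)$ bounds $v$ from above on $[b,\infty)$ and equals it just to the right of $b$. Since $Q'(0)=L/N>0\ge Q'(b)$, it is strictly decreasing beyond $b$.

\textbf{Step 4: If $r=0$, the equilibrium is contested.} For $a\ge a_0$, the payoff $u(a)$ is bounded above by the quadratic
\[
P(a)=qa+\E[\hat S(a,b);W]-a^2/2,\qquad P'(a)=1+w(2a-L)/N-a .
\]
Moreover, $P(a_0)=u(a_0)$ and $P'(a_0)=u'_+(a_0)\le0$. If $H>0$, then $P'(0)>0$. If $H\le0$, then $a_0\ge L$ by Step 3, and $P'(L/2)>0$ by \eqref{eq:Dpos}. Either way, $P$ is strictly concave. So $2w<N$, and the manager chooses $a_0$ surely.

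By \eqref{eq:top}, $W$ is a single point $b$, which satisfies the first equation in \eqref{eq:cont}. The hire's payoff $[Lb/2-a_0(a_0-L)]/N$ is nonnegative, and it is zero if $q>0$. In the latter case $a_0>L$. So $u$ is differentiable at $a_0$ in both cases, and the second equation in \eqref{eq:cont} holds.

\textbf{Step 5: If $r>0$, then $U<D$.} By \eqref{eq:top}, every $b\in W$ satisfies $b<a_1-L$. Put
\[
x=2a_0-L>-L,\qquad y=2a_1-L>L .
\]
The conditions $u'_+(a_0)\le0$ and $u'_-(a_1)\ge0$ give
\[
a_0\ge q+\frac{w(x+N)}{N}=1-r+\frac{wx}{N},\qquad a_1\le1-r+\frac{r(y+N)}{N}.
\]
Hence $r(y+N)\ge N(a_1-a_0)+wx$. Multiply this by $a_0$ and use $Na_0\ge w(x+N)$ to obtain
\[
ra_0\ge wC,\qquad C\equiv\frac{(a_1-a_0)(x+N)+a_0x}{y+N}=\frac{yN+x(y-H)}{2(y+N)} .
\]
We have $p(a_0)>0$ because $W$ is nonempty. Define $\Gamma(b)=S(a_0,b)/p(a_0)-a_0$. Then
\[
U=p(a_0)\big[(1-r)a_0+\E[\Gamma;W]\big]-a_0^2/2\le D+p(a_0)\big[\E[\Gamma;W]-wC\big].
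\]
It therefore suffices to show that $\Gamma(b)<C$ for each $b\in W$.

Always $\Gamma(b)\le b$. If $a_0\ge L$, then \eqref{eq:part} gives $\Gamma(b)=b-\hat T(a_0,b)<b-b^2/N\le N/4$. If $a_0<L$, then $\Gamma(b)=b(H-b)/(a_0+H)<H/4<N/4$.

\emph{Case 1: $y\ge\min\{N,N+x\}$.} If $x\ge0$, then $y\ge N$, so $C\ge yN/(2y+2N)\ge N/4$. If $x<0$, then $a_0<L$ and $y>H$, so $C\ge H(y+L)/(2y+2N)>H/4$. In both cases $\Gamma(b)<C$.

\emph{Case 2: $y<\min\{N,N+x\}$.} We first show that
\begin{equation}\label{eq:gap}
4b+L<y .
\end{equation}
Suppose not, and put $k=2b+L<y$. Then $y\le2k-L$, so
\begin{equation}\label{eq:ysq}
y^2<N(2k-L)<k(2N-L)<k(2N+x).
\end{equation}
Take $B\in R$. We have $B\le a_1+H$. Otherwise the hire would win surely near $B$, so that $B=\theta$ and $v(B)=\E a+\theta/2>v(b)$. Also, $y<N$ gives $0<a_1-L<H/2<B$.

For a function $f$, consider the error of the trapezoid rule, computed with left derivatives:
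\[
\Delta f=f(B)-f(b)-\tfrac12(B-b)\,[f'_-(b)+f'_-(B)] .
\]
This vanishes on quadratics. Since $b$ and $B$ are positive maximizers of $v$, we have $\E[\Delta T(a,\cdot)]=\Delta v\le0$. Now write $T=\hat T+T_1+T_2$, where
\[
T_1(a,b')=\frac{(a-L-b')_+(a+b')}{N},\qquad T_2(a,b')=-\frac{(b'-a-H)_+(a+b')}{N},
\]
and let $a$ be in the manager's support.

If $a<b+L$, then $\Delta T_1=0$. If $a\ge b+L$, use $B-b\ge a_0+H-b=N-(k-x)/2$ and \eqref{eq:ysq} to get
\[
\Delta T_1=\frac{2k(B-b)-(2a-L)^2+k^2}{4N}\ge\frac{k(2N+x)-y^2}{4N}>0 .
\]
Next put $d=B-a-H$. If $d\le0$, then $\Delta T_2=0$. If $d>0$, then $B-b-2d\ge2a_0+H-b-a_1>x+N-y>0$, so
\[
\Delta T_2=\frac{(B-b)(d+a+B)-2d(a+B)}{2N}>0 .
\]
The event $a\ge b+L$ has positive probability, because $a_1>b+L$. Hence $\E[\Delta T]>0$. This contradiction proves \eqref{eq:gap}.

It remains to show that $b<C$, or equivalently that $2(y+N)b+x(H-y)<yN$. If $a_0\ge L$, then \eqref{eq:part} gives $x^2\le L^2+2Lb$, so $0<x\le b+L$. The left side is then at most $2(y+N)b+(b+L)(N-y)\le N(4b+L)$. If $a_0<L$, then $|x|<L$ and $|H-y|<N$, and the left side is again at most $N(4b+L)$. Inequality \eqref{eq:gap} completes the proof. \qed

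\subsection{Proof of Lemma~\ref{lem:hiring}}

Let $D_w=\max_a\{(1-w)S(a,0)-a^2/2\}$. This is continuous in $w$, and $D_w<D$ whenever $w>0$ and $D>0$.

\begin{alemma}\label{lem:unique}
A contested profile that gives the manager more than $D_w$ is the unique equilibrium of its tournament.
\end{alemma}

\begin{proof}
Against $a$, the hire's pay is at most $\max\{0,\hat T\}$. The quadratic $\hat T(a,b')-b'^2/(2\theta)$ has slope $L/N>0$ at zero and slope zero at $b$, so it is uniquely maximized at $b$. His best replies are therefore $b$ and, exactly when he earns no rent, zero. Without a rent, $a>L$.

Against his mixture, an effort $a'$ gives the manager at most the larger of $D_w$ and $(1-w)a'+w\hat S(a',b)-a'^2/2$. The latter is strictly concave, peaks at $a$, and equals her payoff there. So $a$ is her only best reply, and the profile is an equilibrium. By interchangeability, in every equilibrium she chooses $a$ and he chooses best replies to $a$. Her first-order condition then determines $w$.
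\end{proof}

A contested outcome with $D>0$ satisfies the hypothesis of this lemma, and so do all nearby contested profiles.

(i) With a rent, $w=1$. Nearby abilities give contested profiles with the same $a$ and with $b=\theta L/(N-2\theta)$, which is strictly increasing in $\theta$. The manager's payoff depends on $b$ through $b(H-b)/N$, whose derivative is $1-\mu$. Optimal hiring therefore requires $\mu\le1$, with equality if $\theta<\rho$.

(ii) Hold $L$ fixed and vary $z$ in \eqref{eq:param}, so that $a=L(z+1)/2$. Since the hire earns nothing, the manager receives the whole surplus $a-a^2/2+wb(1-\mu/2)$. This equals
\begin{equation}\label{eq:UL}
U_L(z)=a-\frac{a^2}{2}+(a-1)\phi(z),\qquad \phi(z)=\frac14\Big(z-\frac1z\Big)(2N-Lz^2).
\end{equation}
The condition $2w<N$ is equivalent to $L<2$, so $w=N(a-1)/(2a-L)$ is strictly increasing in $z$. Slightly lower values of $z$ thus give contested profiles for slightly weaker hires, and optimal hiring requires $U_L'(z)\ge0$. Differentiating and substituting $L=2a/(z+1)$ gives
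\begin{equation}\label{eq:Psi2}
\frac{2(z+1)}{a}U_L'(z)=\frac{N(z^2-1)}{z}-az(z-1)+(a-1)\Big[\frac{N(z+1)(z^2+1)}{az^2}-3z^2-1\Big].
\end{equation}
Since $N(z+1)=2az^2/\mu$, the right side is $\Psi(a,z)$. \qed

\subsection{Proof of Lemma~\ref{lem:zeta}}

Fix $N>0$, and regard $\mu$, $w$, $Y$, and $\Psi$ as functions of $(a,z)$ through \eqref{eq:param}--\eqref{eq:Psi}. Write $J=4z^2-z+1$.

\begin{alemma}\label{lem:Psi}
Suppose that $a>1$, $z\ge1$, and $w\le1$.
\begin{enumerate}[label=(\roman*)]
\item If $\mu<1$, then $\Psi>0$. If $\Psi\ge0$, then $\mu<2$ and $a\le2$.
\item If $\Psi=0$ and $Y\ge2$, then $\Psi_a<0$ and $\Psi_z<0$. Moreover, the derivative of $\Psi$ with respect to $z$ along the level curve of $Y$ is negative.
\end{enumerate}
\end{alemma}

\begin{proof}
(i) The condition $w\le1$ means that $\mu\ge(a-1)z$. If $\mu<1$, then $a<2$, and \eqref{eq:Psi} gives $\Psi>(z-1)(z+1-a)\ge0$. If $\mu\ge2$, the first term in \eqref{eq:Psi} is nonpositive and the second is negative. If $a>2$ and $\mu<2$, then $\mu>z$ and $a<2(a-1)$, so
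\[
\mu\Psi<(a-1)(z-1)\big[2z(2-z)-(3z^2+z+2)\big]\le0 .
\]

(ii) By (i), $\mu\ge1$ and $a\le2$. Differentiating the right side of \eqref{eq:Psi2} gives
\begin{align*}
\Psi_a&=\frac{2(z^2+1)}{a\mu}-J<0,\\
\Psi_z&=\frac{2\,[a(z^2+1)+(a-1)(z^2-1-2/z)]}{\mu(z+1)}-a(2z-1)-6z(a-1).
\end{align*}
The bracket is positive, so $\mu\ge1$ implies
\[
\Psi_z<\frac{a(3-z)}{z+1}-(a-1)(4z+2).
\]
We have $a-1\ge z^{-2}$. Otherwise $w\le(a-1)z<1/z$, and $Y<(1+z^{-2})(2-1/z)=2-(z-1)^2/z^3\le2$. Thus $a\le(a-1)(z^2+1)$. Since $(z^2+1)(3-z)=2(z+1)-(z-1)^3$, it follows that $a(3-z)/(z+1)\le2(a-1)$. Therefore
\begin{equation}\label{eq:Psiz}
\Psi_z<-4z(a-1).
\end{equation}

Along a level curve of $Y$, equation \eqref{eq:Y} gives $da/dz=-\eta(a-1)$, where
\[
\eta=\frac{a(z^2+1)}{(z+1)\,[\mu+az(z-1)]}.
\]
By \eqref{eq:Psiz}, it suffices to prove that $-\eta\Psi_a\le4z$. With $\kappa=4z(z+1)/(z^2+1)$, this reads
\[
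a\,[J-\kappa z(z-1)]\le\kappa\mu+2(z^2+1)/\mu .
\]
The right side is at least $2\sqrt{8z(z+1)}$ by the inequality of arithmetic and geometric means. On the left, $a\le2$ and
\[
J-\kappa z(z-1)=3z+1-\frac{4z(z-1)^2}{z^2+1}\le3z+1-\frac{(z-1)^2}{3z+1}=\frac{8z(z+1)}{3z+1}\le\sqrt{8z(z+1)} .\qedhere
\]
\end{proof}

Now let $N>2$ and $w=1$. Substituting $a=1+\mu/z$ in \eqref{eq:Psi} gives
\begin{equation}\label{eq:edge}
\Psi=z(z-1)\Big(\frac2\mu-1\Big)-\frac{\mu J-2(2z^2-z+1)}{z}.
\end{equation}
With $\mu=1+\nu$, this becomes $z\mu\Psi=(z-1)^2(z+1)-z^2(z+3)\nu-J\nu^2$. So \eqref{eq:zeta} says that $\Psi=0$.

We have $\Psi>0$ for $1\le z\le N/2$, and $\Psi<0$ once $\mu_N(z)\ge2$. At any zero, $Y=z+\mu\ge2$. Since $a$ increases with $z$ along the curve $w=1$, Lemma~\ref{lem:Psi}(ii) shows that $\Psi$ has a negative derivative along the curve there. Hence the zero is unique, exceeds $N/2$, and is continuous in $N$.

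Raising $N$ lowers $\mu_N(z)$ and so raises \eqref{eq:edge}. Thus $\zeta$ is strictly increasing. Finally, for fixed $z>1$ and $N\downarrow2$, we have $a\to z+1>2$, so eventually $\Psi<0$. Hence $\zeta(2+)=1$. \qed

\subsection{Proof of Proposition~\ref{prop:head}}

For $N>2$, let $\hat z=\zeta(N)$ if $N<N^*$, and let $\hat z=(1-2\rho/N)^{-1/2}$ otherwise. Thus $\hat z\le\zeta(N)$ and $\theta_N(\hat z)=\min\{\hat\theta(N),\rho\}$. If $2<N<N^\circ$, then $\hat z>N/2$, so
\begin{equation}\label{eq:Ylow}
Y^*(N)=Y_N(\hat z)>1+N/2>2 .
\end{equation}
For $N^*\le N<N^\circ$, the hire's effort at $\hat z$ is $\mu\rho>\rho$. Hence $Y^*(N)>\rho$ for all $N\ge N^*$. Together with \eqref{eq:Ylow} and the continuity of $Y^*$ at $N^*$, this proves (iii).

\medskip\noindent\textbf{Upper bounds.} We go through the outcomes that Lemma~\ref{lem:structure} permits.

\emph{Only one agent works.} The profiles $(0,\theta)$ and $(1,0)$ have $Y\le\rho$. If $\theta=0$, then $Y\le2$. If in addition $N>2$, a positive best reply either exceeds $L$ and equals $1$, or satisfies $a\le(2a+H)/N\le(a+N)/N$. So $Y\le N/(N-1)<Y^*(N)$.

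\emph{Contested, with a rent.} Here $w=1$, $N>2$, and
\[
a=\frac{H}{N-2},\qquad b=\frac{\theta L}{N-2\theta}.
\]
The condition $\mu\le1$ means that $H\ge2\theta$. By Lemma~\ref{lem:hiring}, either $H=2\theta$, or $\theta=\rho\ge1$ and $H\geq2\rho$. In the latter case, $a+b$ is nonincreasing in $H$. In both cases,
\begin{equation}\label{eq:rent}
Y\le\theta N/(N-2).
\end{equation}
For $N\ge N^\circ$, this gives $Y\le Y^*(N)$, with equality only if $\theta=\rho$. For $N<N^\circ$, we use the rent. It requires $L>2a^2/(2a+b)$, where $L\le N-2\theta$, $a\ge2\theta/(N-2)$, and $b\le\theta$. Hence $N-2\theta>8\theta/(N^2-4)$, that is, $\theta<(N^2-4)/(2N)$. By \eqref{eq:rent} and \eqref{eq:Ylow}, $Y<1+N/2<Y^*(N)$.

\emph{Contested, without a rent, and $N\ge N^*$.} The constraints $w\le1$ and $\theta\le\rho$ give $Y\le Y_N(z)\le Y_N(\hat z)$, with equality throughout only if $w=1$ and $\theta=\rho$. If $N\ge N^\circ$, the profile with $w=1$ and $z=\hat z$ has $\theta=\rho$ and $\mu\le1$. So \eqref{eq:rent} applies to it, and $Y_N(\hat z)\le Y^*(N)$.

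\emph{Contested, without a rent, and $N<N^*$.} If $Y<2$, then $Y<Y^*(N)$. Suppose that $Y\ge2$. Starting from $(a,z)$, follow the level curve of $Y$ toward lower $z$ until $w=1$ or $z=1$, and call the endpoint $(a',z')$. We have $\Psi\ge0$ at the start, by Lemma~\ref{lem:hiring}. By Lemma~\ref{lem:Psi}(ii), $\Psi>0$ at every other point of this arc.

If $z'=1$, then $a'=Y\ge2$, and $\Psi=4(a'-1)(N/a'-1)>0$ gives $N>a'$. But then $w=N(a'-1)/a'>1$, which is impossible. So $z'>1$, and $w=1$ at the endpoint. This means that $1-1/a'=2z'/(N(z'+1))>1/N$. Since $a'\le2$, it forces $N>2$. Lemma~\ref{lem:zeta} now gives $z'\le\zeta(N)$, so $Y=Y_N(z')\le Y^*(N)$. Equality requires $\Psi=0$ at the endpoint. The arc is then a single point, and $\theta=\hat\theta(N)$.

\medskip\noindent\textbf{Attainment.} If $L=\max\{N,2\}$, then $D=0$ and every hire gives the manager zero. Hiring $\rho$ yields $Y=\rho$. If $N\le2$, hiring zero and choosing $a=2$ is also an outcome.

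If $N\ge N^\circ$, take $H=2\rho$, $\theta=b=\rho$, $a=2\rho/(N-2)$, and $w=1$. The inequality in \eqref{eq:cont} reduces to $N\ge N^\circ$. The profile is contested, so the hire's effort is a best reply. For all efforts, $S(a',b')\le(a'+\rho)^2/N$, and $a$ maximizes $(a'+\rho)^2/N-a'^2/2$. The manager therefore obtains the highest payoff that any profile can give her. So this is an outcome, and it has $Y=Y^*(N)$.

If $2<N<N^\circ$, take the no-rent profile $(\hat a,\hat b)$ with $w=1$ and $z=\hat z$, and set $L=2\hat a/(\hat z+1)$. Then $1<\mu<2$ and $L<N/(N-1)<2$. The hire wins with probability $\hat b\mu/(2\hat a+2\hat b)\in(0,1)$, so the profile is contested.

Let $z_0=\max\{1,2/L-1\}$, which corresponds to $a=\max\{1,L\}$ in \eqref{eq:UL}. The function $S(a,0)-a^2/2$ is increasing on $[0,L]$, because $H/(N-2)=\hat a>L$. Hence $D=U_L(z_0)>0$. On $[z_0,\hat z]$,
\[
U_L'''(z)=\frac{3N(L-2)}{2z^4}-\frac{9L^2z}{4}-\frac{3L(a-1)}{2}<0,
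\]
so $U_L'$ is concave. It is nonnegative at $\hat z$ by Lemma~\ref{lem:zeta}. At $z_0$, it equals $(L-1)(N-L)\ge0$ if $L\ge1$. If $L<1$, it equals $L\phi(z_0)/2$, which is positive because $Lz_0^2<L\hat z^2=\mu N<2N$. So $U_L$ is nondecreasing on $[z_0,\hat z]$. In particular $U_L(\hat z)\ge D$, and the profile is an equilibrium by Lemma~\ref{lem:unique}.

By Lemma~\ref{lem:structure}, any hire and equilibrium that give the manager more than $D$ must be contested. If $w<1$, her payoff is $U_L(z)$ for some $z\in(z_0,\hat z)$. If $w=1$, then $a=\hat a$, and \eqref{eq:cont} gives $b\ge\hat b>H/2$, where her payoff is decreasing in $b$. Neither gives her more than $U_L(\hat z)$. So the profile is an outcome, and it has $Y=Y^*(N)$.

The equality cases in the upper bounds give the statements about the optimal hire. For $N^*\le N<N^\circ$, they also determine $L=\mu(N-2\rho)>N-2\rho$, which means that $h<2\alpha\bar\theta-M/2$. \qed

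\subsection{Proofs of Proposition~\ref{prop:pay}, Corollary~\ref{cor:XZ}, and Remark~\ref{rem:low}}

\begin{proof}[Proof of Proposition~\ref{prop:pay}]
Normalize $\bar\theta=1$. By Proposition~\ref{prop:head}, the best profit for a given $\alpha$ is $\Pi(\alpha)=\alpha(1-\alpha)Y^*(M/\alpha)$. We consider three ranges of $N=M/\alpha$.

\textbf{Range 1: $N\le2$.} Here $\Pi=2\alpha(1-\alpha)\le1/2$. Equality requires $\alpha=1/2$, which lies in this range when $M\le1$. The range is empty if $M\ge2$.

\textbf{Range 2: $N\ge N^*$.} The optimal outcome has $w=\theta=1$, so $Y^*=(H+L)/(N-2)$ and $\Pi=\alpha(1-\alpha)M/(M-2\alpha)$. The derivative has the sign of $2\alpha^2-2M\alpha+M$, which is decreasing for $\alpha<M/2$. At $\alpha=M/N^*$, it is positive exactly when $M<M_1$. The unique best ratio in this range is therefore $M/N^*$ if $M<M_1$, and $\alpha^*$ otherwise.

At $\alpha=M/N^*$, profit is $z^{*2}\alpha(1-\alpha)$. This is below $1/2$ for $M<M_0$, equal to $1/2$ at $M_0$, and above $1/2$ for $M_0<M<N^*-M_0$. Note that $N^*-M_0>2$.

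\textbf{Range 3: $2<N<N^*$.} We show that this range is never optimal. Parametrize it by $z=\zeta(N)\in(1,z^*)$, where $z^*<5/3$, and let $\nu=\mu-1>0$. By \eqref{eq:zeta},
\[
\nu\le(z-1)\cdot\frac{z-1}{z^2}\cdot\frac{z+1}{z+3}\le\frac{z-1}{7},\qquad
\nu'=\frac{(z-1)(3z+1)-3z(z+2)\nu-(8z-1)\nu^2}{2J\nu+z^2(z+3)} .
\]
The numerator is at least $z-1$ times $3z+1-3z(z+2)/7-(8z-1)(z-1)/49$. This last function is concave, and it is at least $19/7$ at $z=1$ and at $z=5/3$. The denominator is at most $z^2(8\nu+z+3)\le38z^2/7$. Hence $\nu'\ge(z-1)/(2z^2)$.

First let $M=M_0\in(3/4,1)$. Since $2<N<2z$, we have $M/(2z)<\alpha<1/2$. Expected output is $X=\alpha Y=M\mu(z+1)/(2z)$, where $Y=z+\mu$. Differentiating with respect to $z$ gives $Y'\ge1$ and
\[
X'=\frac{M}{2z^2}\big[z(z+1)\nu'-\mu\big]\ge\frac{M}{2z^2}\Big[\frac45(z-1)-1-\frac{z-1}{7}\Big]\ge-\frac{M(8-3z)}{10z^2}.
\]
Since $\Pi=X-X^2/Y$,
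\[
\frac{d\Pi}{dz}=(1-2\alpha)X'+\alpha^2Y'\ge\frac{M\,[5Mz-2(z-M)(8-3z)]}{20z^3}\ge\frac{M\,(24z^2-67z+48)}{80z^3}>0 .
\]
The last inequality holds because $67^2<4\cdot24\cdot48$. So at $M=M_0$, every $N$ in this range earns less than $N^*$, which earns $1/2$.

For $M<M_0$, profit at a given $N$ is lower still, because $\alpha=M/N<M_0/N<1/2$. For $M_0<M<N$, the ratio of profit at $N$ to profit at $N^*$ is proportional to $(1-M/N)/(1-M/N^*)$. This decreases in $M$, so the ratio stays below one. Comparing Ranges 1 and 2 now proves the proposition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:XZ}]
If $M<M_1$, then $\alpha^*$ is not optimal. If $M\ge M_1$, Proposition~\ref{prop:head}(i) shows that the stated head start is optimal exactly when $\alpha^*\le M/N^\circ$, where $N^\circ=1+\sqrt5$. By the calculation in Range 2, this is equivalent to $M\ge(N^\circ)^2/(2N^\circ-2)=1+3/\sqrt5$.
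\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:low}]
Let $N\le2$ and $1<L<2$. Against zero effort, the manager's payoff is nonpositive up to $a=\max\{0,-H\}$, convex from there to $L$, positive at $L$, and decreasing beyond $L$. So $D>0$, and she chooses $a=L$ when $\theta=0$. By Lemma~\ref{lem:structure}, any other outcome is contested with $w<N/2\le1$, and so has $a>L$. Hence $Y\ge L$ in every outcome.

Now let $\underline\theta\downarrow0$. By Lemma~\ref{lem:prelim}(iii), limits of outcomes are outcomes of our model. If the stated optimum has $N\le2$, the previous paragraph, with $L$ close to $2$, shows that its profit is approached. If it has $N>2$, it remains an outcome once $\underline\theta<\theta_m\hat\theta(N)$. Thus every limit of optimal outcomes is optimal in our model, where the optimal hire is unique.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gen}}

Consider a sequence of contracts and outcomes with $\sigma\to0$. We pass to subsequences whenever needed. If $\alpha\to0$, profit vanishes. So we may assume that
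\[
p(d)=F\big((d-\ell)/s\big),\qquad s=\frac{\sigma}{\alpha\theta_m}\to0,\qquad \ell=-\frac{h}{\alpha\theta_m}\to\ell_\infty,\qquad\theta\to\theta_\infty .
\]
As before, $a_0$ and $a_1$ are the extreme points of the manager's support.

\textbf{Step 1: $b\,p(a_0-b)\to0$ uniformly on the hire's support.} Otherwise there are $\eta\in(0,1)$ and points $b$ of the support with $b\ge\eta$ and $p(a_0-b)\ge\eta$. Let $\delta=\sqrt s$ and $\xi=\max\{F(-\delta/(2s)),\,1-F(\delta/(2s))\}$, so that $\xi\to0$. For every $a\ge a_0$,
\[
1-p(a-b-\delta)\ge(1+\eta)\,[1-p(a-b)]-2\xi .
\]
Indeed, if $a-b-\ell\le\delta/2$, the left side is at least $1-\xi$ and the right side is at most $1-\eta^2-2\xi$. Otherwise the right side is nonpositive. The hire's expected pay at $b$ is at least $b^2/(2\theta)$. So raising his effort by $\delta$ gains him at least
\[
\frac{\eta b^2-2b\delta-\delta^2}{2\theta}-4K\xi .
\]
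This is eventually positive, because $\eta\le b\le K$ and $\theta\le\rho$. We have reached a contradiction.

\textbf{Step 2: The case $\ell_\infty<2$.} Let $t=\max\{1,\ell_\infty\}$, the unique maximizer of $a-a^2/2$ over $a\ge\ell_\infty$. Then $\liminf D\ge t-t^2/2>0$. Suppose that $a_0\to a_\infty$ and $\E p(a_0-b)\to\pi$. By Step 1 and $U\ge D$,
\[
\pi a_\infty-a_\infty^2/2\ge t-t^2/2 .
\]
Hence $\pi>0$, which requires $a_\infty\ge\ell_\infty$. It follows that $a_\infty=t$ and $\pi=1$. By Step 1 again, $\E b\to0$. Since $a_1\ge a_0$ and $a_1-a_1^2/2\ge U-\E b$, we also have $a_1\to t$. So $Y\to t$. Taking $\ell=2(1-\epsilon)$ proves (i).

Because $\pi=1$, the hire's payoff tends to zero. If $\theta_\infty>0$ and $\ell_\infty\ge1$, the effort $\theta$ would win with probability tending to one and earn him $t+\theta_\infty/2$ in the limit. This is impossible, so $\theta_\infty>0$ implies $Y\to1$.

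\textbf{Step 3: The case $\ell_\infty\ge2$ and $\theta_\infty>0$.} This step applies to any sequence of tournament equilibria, whether or not they are outcomes. We have $p(d)\le d_+/2+o(1)$ uniformly, so
\[
0\le u(a_1)\le-\tfrac12\E\min\{a_1^2,b^2\}+o(1).
\]
Suppose that $a_1$ stays away from zero. Then $\E b\to0$, and $u(a_1)\ge0$ gives $a_1\le2+o(1)$. The hire earns at most $\E a+o(1)$, whereas the effort $\theta$ would earn $\E a+\theta_\infty/2+o(1)$. This is a contradiction, so $a_1\to0$. The hire then wins with probability tending to one, uniformly in his effort. All his best replies therefore tend to $\theta_\infty$, and $Y\to\theta_\infty\le\rho$.

Since $\Pi\le\theta_mY/4$, Steps 2 and 3 prove the first bound in (ii).

\textbf{Step 4: Log-concave and strictly positive $F$.} We show that the case in Step 3 cannot occur along outcomes. In that case, eventually $U\le2Kp(-3\theta_\infty/4)$. Suppose that the manager hires ability $\theta_\infty/4$ instead. By Step 3, his efforts eventually lie in $[\theta_\infty/8,\theta_\infty/2]$, whichever equilibrium is played. Zero effort then secures her at least $(\theta_\infty/8)\,p(-\theta_\infty/2)>0$. By log-concavity, $F(x-c)/F(x)$ is nondecreasing in $x$ for each $c>0$. Hence
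\[
\frac{p(-3\theta_\infty/4)}{p(-\theta_\infty/2)}\le\frac{F(-\theta_\infty/(4s))}{F(0)}\to0 .
\]
The deviation is eventually profitable. Only the case in Step 2 remains, which proves the second bound in (ii).

Finally, if $\theta_\infty=0$, then $\limsup\Pi\le\theta_m/2$ by Lemma~\ref{lem:prelim}(i). Combining this with (i) and (ii) proves (iii). \qed

\singlespacing
\begin{thebibliography}{99}

\bibitem[Betto and Thomas(2024)]{BettoThomas}
Betto, Maria and Matthew W. Thomas. 2024. ``Asymmetric All-Pay Auctions with Spillovers.'' \emph{Theoretical Economics} 19(1). arXiv:2106.08496.

\bibitem[Carmichael(1988)]{Carmichael}
Carmichael, H. Lorne. 1988. ``Incentives in Academics: Why Is There Tenure?'' \emph{Journal of Political Economy} 96(3):453--472.

\bibitem[Che and Gale(2000)]{CheGale}
Che, Yeon-Koo and Ian Gale. 2000. ``Difference-Form Contests and the Robustness of All-Pay Auctions.'' \emph{Games and Economic Behavior} 30(1):22--43.

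\bibitem[Ewerhart(2017)]{Ewerhart}
Ewerhart, Christian. 2017. ``Contests with Small Noise and the Robustness of the All-Pay Auction.'' \emph{Games and Economic Behavior} 105:195--211.

\bibitem[Friebel and Raith(2004)]{FriebelRaith}
Friebel, Guido and Michael Raith. 2004. ``Abuse of Authority and Hierarchical Communication.'' \emph{RAND Journal of Economics} 35(2):224--244.

\bibitem[Glicksberg(1952)]{Glicksberg}
Glicksberg, Irving L. 1952. ``A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points.'' \emph{Proceedings of the American Mathematical Society} 3(1):170--174.

\bibitem[Kim(1997)]{Kim}
Kim, Son Ku. 1997. ``Limited Liability and Bonus Contracts.'' \emph{Journal of Economics \& Management Strategy} 6(4):899--913.

\bibitem[Lazear and Rosen(1981)]{LazearRosen}
Lazear, Edward P. and Sherwin Rosen. 1981. ``Rank-Order Tournaments as Optimum Labor Contracts.'' \emph{Journal of Political Economy} 89(5):841--864.

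\bibitem[Letina, Liu, and Netzer(2023)]{LLN}
Letina, Igor, Shuo Liu, and Nick Netzer. 2023. ``Optimal Contest Design: Tuning the Heat.'' \emph{Journal of Economic Theory} 213:105616.

\bibitem[Morgan, Tumlinson, and V\'ardy(2022)]{MTV}
Morgan, John, Justin Tumlinson, and Felix V\'ardy. 2022. ``The Limits of Meritocracy.'' \emph{Journal of Economic Theory} 201:105414.

\bibitem[Moulin and Vial(1978)]{MoulinVial}
Moulin, Herv\'e and Jean-Philippe Vial. 1978. ``Strategically Zero-Sum Games: The Class of Games Whose Completely Mixed Equilibria Cannot Be Improved Upon.'' \emph{International Journal of Game Theory} 7:201--221.

\bibitem[Nalebuff and Stiglitz(1983)]{NalebuffStiglitz}
Nalebuff, Barry J. and Joseph E. Stiglitz. 1983. ``Prizes and Incentives: Towards a General Theory of Compensation and Competition.'' \emph{Bell Journal of Economics} 14(1):21--43.

\bibitem[Sandomirskiy and Wincelberg(2026)]{SW}
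Sandomirskiy, Fedor and Ben Wincelberg. 2026. ``Delegation in Strategic Environments and Equilibrium Uniqueness.'' arXiv:2602.21470.

\bibitem[Xiao and Zaman(2026)]{XZ}
Xiao, Peiran and Hashim Zaman. 2026. ``Tournaments with Managerial Discretion.'' arXiv:2609.04068.

\end{thebibliography}

\end{document}
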